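# Moving Defenders Gain Little over a Blocked Bottleneck in Area Protection

Claude

*Autonomous unpublished manuscript*

*an additive bound on multi-stage defense for bounded-degree graphs, hidden target assignments and no time limit*

**Keywords:** area protection, adversarial path-finding, target allocation, bottlenecks, vertex cuts, flow rounding

**Abstract.** In the area protection problem of Ivanová and Surynek, $k$ defenders obstruct $m$ attackers who try to reach $m$ targets in a graph. Experiments suggest that outnumbered defenders should occupy bottlenecks and stay there. We bound how much any other strategy can gain when the teams move alternately. Let $\beta$ be the largest surplus of attackers over targets in a region that $k$ vertices cut off. We prove that on every graph of maximum degree $\Delta\ge2$, from any initial positions, the attackers can occupy all but $\beta+\Delta k$ targets in polynomially many steps. This holds even if the defenders may jump to arbitrary free vertices. Hence, without a time limit, a deterministic defense that does not know which attacker owns which target can guarantee at most $\beta+4k$ protected targets on a 4-connected grid map. Defenders who reach the best bottleneck first protect $\beta$ targets by standing still. For jumping defenders on graphs of maximum degree 4, an error linear in $k$ is unavoidable. If the assignment is known, we prove the bound $\beta+2k$ for all degrees, provided that defenders walk and the attackers start as a large enough solid rectangle containing no target. Under a time limit, in contrast, one moving defender can protect all targets where a stationary one guarantees at most one.

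## 1 INTRODUCTION

This work concerns the *Area Protection Problem* (APP) of Ivanová and Surynek (2017). Two teams share an undirected graph, with at most one agent per vertex. Every *attacker* wants to reach its own target. The *defenders* can neither capture nor push an attacker, so they can only stand in its way.

Ivanová and Surynek proved that APP is PSPACE-hard. They then studied *single-stage* strategies, in which every defender receives one destination and remains there. Their most successful method looks for bottlenecks, and it often works when the defenders are outnumbered ten to one. They left *multi-stage* strategies, which redirect defenders during the attack, for future work. This raises a basic question about the model. Is bottleneck blocking only a convenient heuristic, or is it essentially all that a small team can do?

Our main contribution is an approximate min–max theorem that gives the second answer when there is no time limit and the assignment of targets is hidden. Let $\beta$ be the largest surplus of attackers over targets that $k$ vertices can seal off. Defenders who hold these vertices in time protect $\beta$ targets. On a graph of maximum degree $\Delta\ge2$, no deterministic multi-stage strategy guarantees more than

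$$\beta+\Delta k .$$

The error depends neither on the size of the map nor on the number of attackers, and the upper bound makes no assumption on initial positions. We also prove a bound for a known assignment when the attackers start in a solid block. Two examples show the limits of the main theorem.

### 1.1 Related Works

APP descends from adversarial cooperative path-finding (Ivanová and Surynek, 2014). Further papers evaluate allocation heuristics (Ivanová et al., 2018) and add communication constraints (Ivanová et al., 2017). We know of no earlier guarantee that compares an allocation strategy with the optimal defense.

The closest comparison of moving and stationary blockers is due to Fomin, Golovach and Thilikos (2021), in whose game blockers keep *two* agents from meeting. The number of blockers needed equals the minimum vertex cut on chordal and on $P_5$-free graphs. In general, however, two moving blockers can replace an arbitrarily large cut. Our theorem shows that in APP on bounded-degree graphs such maneuvers stop only $O(k)$ additional attackers. The guarding game (Fomin et al., 2011; Šámal and Valla, 2014) has a single intruder and has been studied mainly for its complexity.

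Without an adversary, interchangeable agents can be routed by network flows (Yu and LaValle, 2013). Routing in adversarially changing networks has been studied with packet buffers at the nodes (Awerbuch et al., 2001), which APP does not have. From discrete load balancing we take the idea of letting indivisible tokens follow a fractional process with bounded error on every edge (Friedrich et al., 2012). Section 4.2 uses a classical path rerouting argument (Pym, 1969; Conforti et al., 2003) and a swap on full grids described by Yu (2018).

### 1.2 The Multi-Stage Allocation Problem

In the target allocation problem of Ivanová and Surynek, the defenders know the set of targets but not who is heading for which. We keep this assumption and judge a defense by its worst case. The objective is their first one, the number of targets never captured.

Menger's theorem suggests a simple attack. As long as there are $k+1$ disjoint routes from attackers outside the targets to empty targets, some route is open, so the attackers advance on it. However, the defenders decide which route is open. They may let outsiders fill the targets of some region, and then lock in the attackers who started there. The attackers must therefore make progress without turning *any* small cut into a better bottleneck than those present at the start. Section 3 shows how to do this for all small cuts at once.

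## 2 PRELIMINARIES

Let $G=(V,E)$ be a simple undirected graph with $n\ge 2$ vertices. Let $\Delta$ be its maximum degree, or $2$ if that is larger. There are $m\ge1$ attackers, initially on a set $S$, and $k$ defenders, initially outside $S$. A bijection $\delta^A$ assigns the attackers to a set $T$ of $m$ targets. A *grid map* is a 4-connected grid with obstacles, so it has $\Delta\le4$.

In each time step the attackers move first and the defenders second, as in the implementation of Ivanová and Surynek. Every agent of the moving team waits or crosses one edge. Afterwards all agents must be on distinct vertices, and no two may have swapped along an edge. In particular, attackers on consecutive vertices of a path may advance together as a *train*. We also consider *jumping* defenders, who may relocate in each step to any vertices not held by attackers. Ordinary defenders are said to *walk*.

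A target is *captured* if its own attacker stands on it at some time. Otherwise it is *protected*.

**Definition 1.** A *defense* is a deterministic rule that chooses the defenders' moves from $G$, $T$ and the history of play, without access to $\delta^A$. Its *guarantee* is the minimum number of protected targets over all $\delta^A$ and all behaviors of the attackers. The largest guarantee of a defense is denoted by $\mathrm{val}$.

This covers every deterministic multi-stage allocation. For $R\subseteq V$, let $N(R)$ be the set of vertices outside $R$ that have a neighbor in $R$.

**Definition 2.** The *excess* of $R$ is $\mathrm{exc}(R)=|S\cap R|-|T\cap R|$. The *bottleneck value* is

$$\beta=\max\{\mathrm{exc}(R): R\subseteq V,\ |N(R)|\le k\}.$$

The set $N(R)$ may comprise several separate passages, as well as targets occupied directly. The empty set shows that $\beta\ge0$.

We write $\mathbf 1_P$ for the indicator vector of a set $P$, and $y(R)=\sum_{v\in R}y(v)$. An *arc* is an ordered pair of adjacent vertices. A *flow* is a nonnegative function $h$ on arcs, with

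$$\mathrm{in}_h(v)=\sum_u h(u,v),\qquad \mathrm{div}\,h(v)=\sum_w h(v,w)-\mathrm{in}_h(v).$$

## 3 THEORETICAL PROPERTIES

We construct a strategy for the attackers. Throughout this section the defenders may jump. Put $\eta=n^{-3}$ and $\varepsilon=\eta/m$.

The attackers maintain a fractional configuration $y$ that they would like to occupy, together with a flow that leads there. If they currently occupy $P$, a **plan** is a pair $(y,h)$, with $y\in[0,1]^V$ and $h$ a flow, such that

- **(P1)** $\mathrm{div}\,h=\mathbf 1_P-y$, and $\mathrm{in}_h(v)\le\Delta$ for every $v$;
- **(P2)** $y(R)-|T\cap R|\le\beta$ whenever $|N(R)|\le k$.

By (P1), $y(V)=m$. The pair $(\mathbf 1_S,0)$ is a plan for the initial position. Cancelling flow around a directed cycle, including a cycle of length two, preserves both conditions and raises no inflow. We do this after every change, so $h$ is always acyclic. A vertex $v$ is **full** if $\mathrm{in}_h(v)>\Delta-\eta$.

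### 3.1 Following a Plan

A **rounding** of a plan is a pair $(P',f)$, with $P'\subseteq V$ and $f$ an integer flow, such that

$$\mathrm{div}f=\mathbf 1_P-\mathbf 1_{P'},\qquad \lfloor h\rfloor\le f\le\lceil h\rceil,\qquad \mathrm{in}_f(v)\le\Delta\ \text{ for all } v.$$

**Lemma 1.** *Every plan $(y,h)$ is a convex combination of at most $n^2$ pairs $(\mathbf 1_{P'},f)$, where each $(P',f)$ is a rounding.*

*Proof.* Split every vertex $v$ into $v^-$ and $v^+$, joined by an arc $v^-v^+$ of capacity $\Delta$. Replace each arc $(u,v)$ by $u^+v^-$, with lower bound $\lfloor h(u,v)\rfloor$ and upper bound $\lceil h(u,v)\rceil$. Give $v^+$ the supply $\mathbf 1_P(v)$ and an arc of capacity 1 to a common sink.

The plan is a feasible flow in this network, with $y$ on the arcs to the sink. All data are integers, so the vertices of the feasible polytope are integral, and they are roundings. The polytope has dimension at most $n(n-1)$, and Carathéodory's theorem applies. ∎

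The next lemma describes a **march**, the only operation in which attackers move. Part (b) is the reason why rounding errors do not accumulate.

**Lemma 2.** *Let $(P',f)$ be a rounding with coefficient $\lambda$ in Lemma 1. Whatever the defenders do, within $\Delta n$ steps the attackers can reach a set $P''$ with the following properties.*

*(a) $|P''\setminus P'|\le\Delta k$.*

*(b) If $\lambda\ge\eta$, there is a plan $(y,h'')$ for $P''$, with the same $y$, in which every full vertex was full before and was not entered by any attacker during the march.*

*Proof.* **Paths.** Replace each arc $e$ by $f(e)$ parallel *units*. If $f(e)>h(e)$, declare one of them *light*, with size $h(e)-\lfloor h(e)\rfloor$. All other units are *heavy*, with size 1. Thus $e$ has exactly $\lfloor h(e)\rfloor$ heavy units, and its sizes sum to at most $h(e)$. Every rounding has flow at least $\lfloor h(e)\rfloor$ on $e$, so a light unit has size at least $\lambda$.

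At each vertex, first match as many light outgoing units as possible with heavy incoming units. Then match the remaining incoming and outgoing units arbitrarily until one side is exhausted. Since $f$ is acyclic, this joins the units into paths. Exactly one path starts at each vertex of $P\setminus P'$, and exactly one ends at each vertex of $P'\setminus P$.

**Moves.** Put a marker at the start of each path. The attackers will always occupy exactly $P\cap P'$ and the marked vertices, and the markers will be on distinct vertices outside $P\cap P'$.

On their turn, the attackers look for a path on which the first attacker-free vertex $w$ after the marker exists and holds no defender. The attackers from the marker up to the predecessor of $w$ advance as a train. This vacates the marked vertex and fills $w$, and the marker is moved to $w$. The units it passes become *used*. The march ends as soon as no such path exists. There are at most $\Delta n$ units, and hence at most $\Delta n$ moves.

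**Proof of (a).** At the end, call a path *unfinished* if its marker is not on its last vertex. An unfinished path is *stopped* if a defender stands on the first attacker-free vertex after its marker. As $\mathrm{in}_f\le\Delta$, at most $\Delta k$ paths are stopped.

On any other unfinished path $\pi$, all vertices after the marker hold attackers. The last vertex of $\pi$ lies in $P'\setminus P$, so it carries the marker of another path $\pi'$. This path is unfinished, because last vertices are distinct. We say that $\pi$ *waits for* $\pi'$.

At most one path waits for a given $\pi'$. Moreover, the marker of $\pi'$ comes after that of $\pi$ in a topological order of $f$. The unfinished paths therefore form disjoint chains, each ending in a stopped path. Within a chain, every marker except possibly the first lies in $P'$. The markers of finished paths also lie in $P'$. This proves (a).

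**Proof of (b).** Let $g(e)$ count the used units of $e$, so that $\mathrm{div}\,g=\mathbf 1_P-\mathbf 1_{P''}$. With $x^+=\max(x,0)$, define

$$h''(u,v)=\big(h(u,v)-g(u,v)\big)^+ +\big(g(v,u)-h(v,u)\big)^+ .$$

Then $\mathrm{div}\,h''=\mathrm{div}\,h-\mathrm{div}\,g=\mathbf 1_{P''}-y$.

The used units of an arc $e$ have total size at most $\min(g(e),h(e))$. The second term in the definition is positive only if $(v,u)$ has a used light unit, and it is then at most $1-\eta$. Hence

$$\mathrm{in}_{h''}(v)\le \mathrm{in}_h(v)-\sigma(v)+(1-\eta)\,\ell(v), \tag{1}$$

where $\sigma(v)$ is the total size of the used units entering $v$, and $\ell(v)$ is the number of used light units leaving $v$. If an outgoing unit is used, so is its incoming partner, when it has one. There are two cases.

Suppose that every light unit leaving $v$ has a heavy partner. Each used incoming unit, taken together with its partner, then contributes at most $-\eta$ to (1). So the inflow of $v$ does not increase. If an attacker entered $v$, the new inflow is at most $\Delta-\eta$.

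Otherwise $v$ has $q$ light outgoing units and $r<q$ heavy incoming units, and all $r$ are matched with light ones. Let $p$ be the number of arcs into $v$ on which $h$ is positive. Then $\mathrm{in}_h(v)\le r+p$. Also $p+q\le\Delta$, since $h$ is acyclic. Only the $q-r$ light units without a heavy partner can cause a net increase in (1), so

$$\mathrm{in}_{h''}(v)\le r+p+(q-r)(1-\eta)\le p+q-\eta\le\Delta-\eta .$$

In both cases (P1) holds at $v$, and $v$ is full only if it was full before and was not entered. Condition (P2) is unchanged. ∎

### 3.2 Improving a Plan

We describe the ways to change a plan by an auxiliary digraph $H$ on $V$. It has an arc $u\to w$ in each of the following situations.

| Type | Condition | Effect of sending an amount $\theta$ along $u\to w$ |
|---|---|---|
| (i) | $uw\in E$ and $w$ is not full | add $\theta$ to $h(u,w)$ |
| (ii) | $h(w,u)\ge\eta$ | subtract $\theta$ from $h(w,u)$ |
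| (iii) | $u$ has a neighbor $v$ with $h(w,v)\ge\eta$ | add $\theta$ to $h(u,v)$ and subtract $\theta$ from $h(w,v)$ |

Each operation preserves $\mathrm{div}\,h=\mathbf 1_P-y$ if we also move $\theta$ from $y(u)$ to $y(w)$. A set is *closed* if no arc of $H$ leaves it.

Give each $v\notin T$ the supply $y(v)$, and each $v\in T$ the demand $1-y(v)$. Compute an acyclic maximum flow $\varphi$ from supplies to demands in $H$, with unbounded arc capacities. Let $y^*\in[0,1]^V$ be obtained from $y$ by moving mass according to $\varphi$. The unsent supply is $y^*(V\setminus T)$. The max-flow min-cut theorem gives a closed set $R$ whose supply exceeds its demand by exactly this amount:

$$y^*(V\setminus T)=y(R)-|T\cap R|. \tag{2}$$

The size of $N(R)$ decides what the attackers do next.

**Lemma 3.** *If $|N(R)|\le k$, there is a plan $(y',h')$ for the same position with*

$$y'(V\setminus T)-\beta\le(1-\varepsilon)\big(y(V\setminus T)-\beta\big).$$

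*Proof.* By (2) and (P2), $y^*(V\setminus T)\le\beta$. Consequently, *every* set $R'$ satisfies

$$y^*(R')-|T\cap R'|\le y^*(R'\setminus T)\le\beta .$$

So $y'=(1-\varepsilon)y+\varepsilon y^*$ satisfies (P2) and the claimed inequality.

Obtain $h'$ by sending $\varepsilon\varphi$ as in the table. The total amount sent into any vertex $w$ of $H$ is at most $\varepsilon m=\eta$. A value $h(w,v)$ is decreased only by arcs of $H$ that end in $w$, and only if it was at least $\eta$. Hence $h'\ge0$. The inflow of $w$ is increased only by arcs of type (i) that end in $w$, and then $w$ was not full. Hence all inflows remain at most $\Delta$. ∎

**Lemma 4.** *If $|N(R)|>k$, one march decreases the number of full vertices and leaves $y$ unchanged.*

*Proof.* Let $v\in N(R)$. Since $R$ is closed, the three types of arcs show, respectively, that

- $v$ is full;
- $h(v,u)<\eta$ for all neighbors $u\in R$;
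- $h(w,v)<\eta$ for all neighbors $w\notin R$.

The net flow from $R$ into $v$ is therefore at least $\Delta-(\Delta+1)\eta>0$. Summing over $N(R)$ gives

$$|P\cap R|-y(R)\ge(k+1)\big(\Delta-(\Delta+1)\eta\big)\ge\Delta k+1,$$

because $\Delta\ge2$ and $(k+1)(\Delta+1)\le n(n+1)\le n^3$.

The left side is the weighted average of $|P\cap R|-|P'\cap R|$ over the roundings of Lemma 1. Those with coefficient below $\eta$ contribute less than $n^2\eta m\le1$. So some rounding with coefficient at least $\eta$ has $|P\cap R|-|P'\cap R|>\Delta k$.

March along this rounding. By Lemma 2(a),

$$|P''\cap R|\le|P'\cap R|+\Delta k<|P\cap R| .$$

Some attacker has thus entered a vertex of $N(R)$. That vertex was full. By Lemma 2(b) it is no longer full, and no new vertex is full. ∎

### 3.3 The Bottleneck Theorem

> **Algorithm 1: The attackers' strategy**
>
> 1. Set $y=\mathbf 1_S$ and $h=0$.
> 2. Repeat the following until Lemma 3 has been applied $K=\lceil\varepsilon^{-1}\ln(2m)\rceil$ times. Compute $H$ and $R$. If $|N(R)|\le k$, update the plan by Lemma 3. Otherwise march by Lemma 4.
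> 3. March along a rounding from Lemma 1 that minimizes $|P'\setminus T|$.

**Theorem 1.** *In every instance, against $k$ walking or jumping defenders, the attackers can force a position in which they occupy at least $m-\beta-\Delta k$ targets. They need $O(\Delta mn^5\log 2m)$ steps and polynomial computation time. Consequently,*

$$\mathrm{val}\le\beta+\Delta k .$$

*Proof.* By Lemma 4, at most $n$ marches occur in a row in line 2. The algorithm therefore makes at most $Kn+1$ marches, each of at most $\Delta n$ steps. After line 2, Lemma 3 gives

$$y(V\setminus T)\le\beta+(1-\varepsilon)^Km\le\beta+\tfrac12 .$$

The left side is the weighted average of the integers $|P'\setminus T|$ over the roundings. Hence the rounding in line 3 has $|P'\setminus T|\le\beta$. By Lemma 2(a), at most $\beta+\Delta k$ attackers finish outside $T$.

The maximum flows and the decompositions of Lemma 1 can be computed in polynomial time. A plan update multiplies a common denominator of $y$ and $h$ by $mn^3$, while marches and cycle cancellations preserve it. So all numbers have polynomial length. The algorithm never needs to know $\beta$.

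Finally, fix a defense and run Algorithm 1 against it. Neither side consults $\delta^A$, so the play is the same for every assignment. Choose an assignment that gives each attacker who finishes in $T$ the target on which it finishes. Under this assignment at most $\beta+\Delta k$ targets are protected. ∎

The first assertion of the theorem does not involve $\delta^A$. It applies directly when attackers are interchangeable, and then it also holds against randomized defenders.

## 4 TARGET ALLOCATION

### 4.1 Bottleneck Allocation

The *bottleneck allocation* chooses a set $R$ attaining $\beta$ and sends one defender to each vertex of $N(R)$. To find $R$, enumerate the sets $X$ of at most $k$ vertices, and for each take the union of the components of $G-X$ with positive excess. This takes time $n^{k+O(1)}$, however many attackers there are.

**Corollary 1.** *Suppose that $R$ attains $\beta$ and that the defenders can occupy $N(R)$ before any attacker stands on it. Staying there protects at least $\beta$ targets under every assignment, and*

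$$\beta\le\mathrm{val}\le\beta+\Delta k .$$

*If also $S\cap T=\emptyset$, this single-stage defense is within a factor $\Delta+1$ of the optimum, and so within a factor 5 on grid maps.*

*Proof.* The attackers who start in $R$ never leave it, and at most $|T\cap R|$ of them have their target there. This gives the lower bound, and Theorem 1 gives the upper bound.

If $S\cap T=\emptyset$, the complement of any $\min(k,m)$ targets shows that $\beta\ge\min(k,m)$. Hence $\mathrm{val}\le\min(m,\beta+\Delta k)\le(\Delta+1)\beta$. ∎

If the defenders may choose their initial vertices outside $S$, the hypothesis only asks for an optimal $R$ with $N(R)\cap S=\emptyset$. This is automatic in two natural settings.

**Proposition 1.** *Some $R$ attaining $\beta$ has $N(R)\cap S=\emptyset$ if either of the following holds.*

*(a) Every attacker starts at a vertex of degree one.*

*(b) $G$ is a grid map, $\beta>k^2/4$, and $S$ lies in a rectangle without obstacles or targets whose $k+1$ outermost layers contain no attacker.*

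*Proof.* Let $R$ attain $\beta$. In case (a), adding a vertex of $S\cap N(R)$ to $R$ shrinks $N(R)$ and does not decrease the excess. Repeat this while possible.

In case (b), one of the $k+1$ layers, a cycle $C$, avoids $N(R)$. So $C$ lies in $R$ or is disjoint from it. If $C\subseteq R$, add all vertices inside $C$ to $R$. This adds no target and no new neighbor, and afterwards $S\subseteq R$.

If $C\cap R=\emptyset$, every row and every column containing a vertex of $S\cap R$ meets $N(R)$ on both sides of that vertex. Then $\beta\le|S\cap R|\le(k/2)^2$, a contradiction. ∎

### 4.2 Allocation with a Known Assignment

We now reveal $\delta^A$ to the defenders, so each attacker must reach a target fixed in advance. We call $S$ a *solid block* if it satisfies three conditions:

- $S$ induces a rectangular grid with both sides at least 5, and it contains no target;
- this grid has at least $k+5$ inner vertices;
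- only its boundary cycle, the *rim*, has neighbors outside $S$.

The rest of the graph is arbitrary.

**Theorem 2.** *Suppose that $S$ is a solid block and the defenders walk. For every assignment $\delta^A$, even one known to the defenders, the attackers can capture at least $m-\beta-2k$ targets. No bound on the degrees is needed.*

*Proof.* At most $k+1$ attackers will be outside $S$ at any time. The rim will always be occupied, so no defender ever enters $S$.

**Moving inside the block.** In a full $2\times3$ grid, rotate the two squares clockwise, one after the other, and then rotate the outer cycle counterclockwise. This swaps two neighbors on the outer cycle. Together with rotations of that cycle, it generates all permutations of the six agents.

Treating empty cells as dummy agents, we can therefore permute the inner rectangle freely. We can also exchange any rim attacker with any inner attacker. To do so, take a $2\times3$ subgrid containing the rim attacker and an inner cell. It has at most four inner cells, so we can first fill them with real attackers, including the desired one. Hence the attackers in $S$ can reach any arrangement that fills the rim.

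We always keep an inner attacker next to the rim, and also an empty inner cell if there is one. A rim attacker can then step out, followed by a train from inside. An attacker adjacent to the rim can step in, with a train moving ahead of it.

**Rounds.** A *lane* is a path that starts on the rim and has no other vertex in $S$. An attacker is *waiting* if it is in $S$ and has not captured its target. Between rounds we maintain the following invariant. At most $k+1$ attackers are outside $S$, at most $k$ of them have not captured their targets, and they stand at the ends of vertex-disjoint *return lanes*.

A round begins if there are disjoint lanes $Q_1,\dots,Q_{k+1}$ that end at targets of waiting attackers, their *owners*. The attackers currently outside $S$ are called *returning* until they re-enter it. We *open* some of the lanes $Q_i$, so that the opened lanes and the return lanes are pairwise disjoint and number $k+1$ in total.

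To see that this is possible, suppose that there are $j$ returning attackers and fewer than $k+1-j$ opened lanes. Among all systems of disjoint return lanes that avoid the opened lanes, choose one with the fewest edges outside $\bigcup_iQ_i$.

Suppose that $Q_i$ meets this system, first at a vertex $z$ of a return lane $L$. Replacing the part of $L$ up to $z$ by the part of $Q_i$ up to $z$ gives another admissible system. By minimality, the replaced part has all its edges in $\bigcup_iQ_i$. It therefore lies in $Q_i$, so $L$ and $Q_i$ start at the same rim vertex. Thus at most $j$ of the lanes $Q_i$ meet a return lane, and one more can be opened.

**Progress.** Owners of opened lanes move outward, and returning attackers move inward. Before each such move, we rearrange the block so that those owners who are still inside stand at the starts of their opened lanes.

If a returning attacker is one edge from the start of its lane, it steps in, and we open another lane as above. Otherwise the $k+1$ travelers have distinct next vertices, none held by an attacker. At least one holds no defender, and that traveler advances.

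At most $k+1$ attackers step in during a round, and between these events the total remaining distance decreases. So some owner eventually captures its target, which ends the round. Each owner outside $S$ takes the traversed part of its lane as its return lane. This restores the invariant.

**Counting.** Each round captures a new target, so eventually no round can begin. Let $W$ be the set of targets of the attackers then waiting. Every path from $S$ to $W$ contains a lane ending in $W$. By Menger's theorem, some set $X$ of at most $k$ vertices meets all these paths.

Let $R$ be the union of the components of $G-X$ that meet $S$. Then $N(R)\subseteq X$ and $R\cap W=\emptyset$, so

$$\beta\ge\mathrm{exc}(R)\ge(m-k)-(m-|W|)=|W|-k .$$

By the invariant, at most $|W|+k\le\beta+2k$ targets remain uncaptured. ∎

## 5 EVALUATION ON EXTREMAL INSTANCES

### 5.1 Instances with Jumping Defenders

In the generality of Theorem 1, the error term has the right order in $k$.

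**Proposition 2.** *For every positive multiple $k$ of 30 there is an instance with $\Delta=4$ in which jumping defenders guarantee at least $\beta+k/105$ targets.*

*Proof.* Write $k=30\mu$. Take eight square grids of side $10k$: seven *rooms* with $k$ attackers each, and a *hall* with all $m=7k$ targets. For every triple of rooms create $\mu$ *junctions*. A junction is a 4-cycle. Three of its vertices are joined to the three rooms by *corridors*, which are paths with $m+2$ inner vertices. The fourth is joined to the hall by an edge. In each grid, the attackers, targets and attachment points are distinct vertices of the bottom row. Every room has $15\mu$ corridors.

**The bottleneck value.** Let $|N(R)|\le k$. In each grid some row avoids $N(R)$. Hence the columns avoiding $N(R)$, which we call the *core* of the grid, lie all inside $R$ or all outside it. Let $\xi$ count the columns that meet $N(R)$ and contain an attacker or a target. If the hall's core is in $R$, then $\mathrm{exc}(R)\le\xi\le k$.

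Otherwise let $I$ be the set of rooms whose cores are in $R$. Then $\mathrm{exc}(R)\le k|I|+\xi$. Consider a route through a junction from a room in $I$ to a grid not in $I$, including the whole attachment column at each end. Every such route meets $N(R)$.

If $|I|\ge3$, at least $\left(\binom73-\binom43\right)\mu=31\mu$ junctions supply disjoint routes, which is impossible. If $|I|\le2$, there are $15\mu|I|$ disjoint routes, because any two vertices of a 4-cycle can be matched to the other two. Then $\xi\le k-15\mu|I|$, which gives $\mathrm{exc}(R)\le2k$. Thus $\beta\le2k$.

**The defense.** Number the inner vertices of each corridor starting from its room. Call the corridor *active* while an attacker stands on vertex $m+1$. As long as at most $k$ corridors are active, the defenders occupy vertex $m+2$ of each. If this lasts forever, all $7k$ targets are protected.

Otherwise consider the first time that more than $k$ corridors are active. Classify corridors by their room and their junction's triple. There are 105 classes, so one contains more than $k/105$ active corridors. Say that it consists of corridors from room 3 to junctions of the triple $\{1,2,3\}$.

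For each active corridor of this class, place one defender on an attacker-free vertex among its first $m$ inner vertices. Place another on the vertex of its junction adjacent to the hall. At all other junctions, block the last inner vertex of every corridor from room 1 or 2. This uses exactly $30\mu=k$ defenders. It cuts off from the hall all attackers of rooms 1 and 2, and more than $k/105$ attackers of room 3. ∎

### 5.2 Instances with a Time Limit

The second objective of Ivanová and Surynek counts only captures made within a time limit. Theorem 1 still applies if the limit exceeds its polynomial step bound. For shorter limits, a retreating defender can be far stronger than a stationary one.

**Proposition 3.** *For every $m$ there are a grid map with $m$ attackers and a time limit such that one walking defender protects all $m$ targets, while a stationary defender guarantees at most one wherever it is placed.*

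*Proof.* Let $L=Cm$ for a large integer constant $C$. The free cells are:

- $(i,0)$ for $-m\le i\le4L+m$;
- $(i,1)$ for those $i$ in the same range with $i\le0$, $i\ge4L$ or $4\mid i$;
- for each $0\le j<L$, a *detour* that runs along straight segments through $(4j,2)$, $(4j+1,2)$, $(4j+1,L)$, $(4j+3,L)$, $(4j+3,2)$ and $(4j+4,2)$.

The attackers start at $(-i,0)$ and the targets are $(4L+i,0)$, for $1\le i\le m$.

Deleting any one vertex leaves a connected graph of diameter $O(L)$. Against a stationary defender, the attackers fill the available targets one at a time, using trains along shortest paths. They occupy at least $m-1$ targets within $O(mL)$ steps, which is below $L^2$ for large $C$. As in Theorem 1, these are captures under a suitable assignment.

The walking defender starts at $(1,0)$. It waits at $(4j+1,0)$ until an attacker first reaches the top $(4j+2,L)$ of detour $j$. Then, if $j<L-1$, it walks four steps to $(4j+5,0)$.

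When this walk begins, no attacker is to the right of column $4j+2$, and those in row 0 are behind the defender. So the walk is unobstructed, and the next top is not reached for at least $L$ more steps. The first top also takes at least $L$ steps to reach. Hence the last top is reached no earlier than time $L^2$, and no target is reached within the time limit $L^2$. ∎

## CONCLUDING REMARKS

On grid maps with a hidden assignment and no time limit, every deterministic multi-stage defense guarantees at most $4k$ targets more than the bottleneck value. When the defenders can reach an optimal bottleneck first, the design of a defense therefore reduces, up to this error, to a static cut problem. This supports the bottleneck approach of Ivanová and Surynek, although it gives no guarantee for their particular way of finding bottlenecks. It also shows where multi-stage allocation can gain substantially in this model: in the race to a bottleneck, which we have not analyzed, and in delaying attackers until a deadline.

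We do not know whether the factor $\Delta$ in Theorem 1 can be replaced by an absolute constant, or whether a linear error is necessary for walking defenders. It is also open how far Theorem 2 extends to attackers who start scattered over the map.
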